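# A Short Proof of the Lower Bound for the Distinct Elements Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Indyk and Woodruff on estimating the number of distinct elements $F_0$ in a data stream. For every constant $\delta<1$, a one-pass algorithm that $(\epsilon,\delta)$-approximates $F_0$ over a universe of size $m$ needs $\Omega(\min(m,1/\epsilon^2))$ bits of space. This is $\Omega(1/\epsilon^2)$ for all $\epsilon=\Omega(m^{-1/2})$, which covers their range $\epsilon=\Omega(m^{-1/(9+k)})$, $k>0$, and Woodruff's later extension of it. The proof runs the algorithm on two random sets and applies two elementary estimates for fair coins. It uses no reduction and no result from communication complexity or information theory.

## 1 Introduction

A *stream* is a finite sequence of elements of $[m]=\{0,\ldots,m-1\}$, and $F_0$ is the number of different elements in it. A randomized algorithm *$(\epsilon,\delta)$-approximates* $F_0$ if, on every stream, its output is within $\epsilon F_0$ of $F_0$ with probability at least $1-\delta$. We consider algorithms that read the stream once, and we treat $\delta$ as a constant.

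The problem arises in databases and network monitoring, where there is little memory compared with the data. A long line of algorithms (e.g., [6, 2, 3]) led to the space bound $O(1/\epsilon^2+\log m)$ of [9]. Indyk and Woodruff [7] showed that the term $1/\epsilon^2$ is necessary when $\epsilon=\Omega(m^{-1/(9+k)})$, for any $k>0$. They used shatter coefficients and an embedding of $l_2$ into $l_1$. Woodruff [14] extended the range to $\epsilon=\Omega(m^{-1/2})$.

Simpler proofs followed [8, 4, 15]. They go through the Gap-Hamming problem, in which two parties must decide whether their $n$-bit strings are at distance at least $n/2+\sqrt n$ or at most $n/2-\sqrt n$. This problem is now known to be hard with any number of rounds [5]; see [13] for a recent proof.

In this paper we prove the bound $\Omega(\min(m,1/\epsilon^2))$ for one-pass algorithms directly. Sections 2 and 3 contain the whole proof and rely on no cited result.

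### 1.1 Overview of techniques and technical results

The proof usually taught is that of Jayram, Kumar and Sivakumar [8]; see [12, Section 2.7]. It starts from the lower bound for the Index problem, which needs its own counting or entropy argument. Shared random vectors then turn an Index instance into pairs of slightly correlated bits. One estimates that correlation, applies a Chernoff bound to obtain a Gap-Hamming instance, and finally converts Hamming distance into $F_0$.

Closest to our argument is the direct proof of Brody and Chakrabarti [4, Section 5]; Woodruff [15] independently found a similar one. They use a theorem on the diameter of subsets of the cube to find two distant inputs that produce the same message. They must then show that many inputs of the second party put these two on *opposite sides of the gap*. This step takes a monotonicity lemma and estimates for hypergeometric distributions.

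That step disappears if the estimate of $F_0$ is never turned into a yes/no answer. Suppose two sets $x,z\subseteq[n]$ lead to the same memory state, and the stream continues with a random set $Y$. One output must serve both streams, so the *difference* $|x\cup Y|-|z\cup Y|$ must be $O(\epsilon n)$. This difference is simply a shifted binomial variable. If $x$ and $z$ are far apart, it is spread over about $\sqrt n$ values, which is too many when $n$ is a small multiple of $1/\epsilon^2$.

We also need no diameter theorem to find the pair. We take $x$ at random and let $z$ be the set with the same state on which the algorithm errs least. There is only one such $z$ per state, so if there are few states, a union bound shows that $x$ is usually far from all of them.

The ingredients have precedents. Comparing distant inputs that share a state goes back to the deterministic bound in [2]. Molinaro, Woodruff and Yaroslavtsev [11], building on [10], relate one-way complexity to covering numbers and apply this to Gap-Hamming. Alon and Klartag [1, Lemma 5.1] bound the size of Euclidean sketches by testing the difference of two distant points against random vectors. Our contribution is the short route to the $F_0$ bound; we do not claim these devices, or the bound, as new.

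## 2 Preliminaries

### 2.1 Streaming Algorithms

**Definition 1** *A one-pass algorithm uses **space** $s\ge1$ if, between consecutive stream elements, it is in one of at most $2^s$ memory states.*

We do not charge for random bits, even if the algorithm rereads them. Our streams have two parts, and any fresh coins tossed during the two parts are taken from separate tapes. Once all random bits are fixed, the state after the first part is a function of that part. The output is then a function of this state and the second part. This is all we use about the model.

For sets $x,z$, let $\Delta(x,z)$ be the number of elements lying in exactly one of them.

### 2.2 Fair Coins

Let $B_d$ be the number of heads in $d\ge1$ tosses of a fair coin. Both of the following estimates are standard.

**Lemma 2** *(a) $\Pr[B_d\le d/4]\le 2^{-d/8}$. (b) $\Pr[B_d=j]\le 1/\sqrt d$ for every $j$.*

**Proof** (a) By Markov's inequality for $2^{-B_d}$, the probability is at most $2^{d/4}(3/4)^d=(81/128)^{d/4}\le2^{-d/8}$.

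(b) With $r=\lceil d/2\rceil$, the largest point probability is $\binom{2r}{r}4^{-r}=\prod_{i=1}^r\frac{2i-1}{2i}$. Its square is at most $\prod_{i=1}^r\frac{2i-1}{2i}\cdot\frac{2i}{2i+1}=\frac1{2r+1}\le\frac1d$. ■

## 3 Lower Bound

Let $A$ be a one-pass algorithm that $(\epsilon,\delta)$-approximates $F_0$ in space $s$. Let $n\le m$ be a positive integer, to be chosen in Section 3.3.

### 3.1 One Representative per State

For $x,y\subseteq[n]$, let $A(x,y)$ be the output on the stream that lists $x$ and then $y$, each in increasing order. This stream has $F_0=|x\cup y|\le n$. Say that $A$ *errs* on $(x,y)$ if $A(x,y)$ differs from $|x\cup y|$ by more than $\epsilon n$.

Let $X,Y$ be independent uniformly random subsets of $[n]$. By averaging, we can fix the random bits of $A$ so that it errs on $(X,Y)$ with probability at most $\delta$.

Group the sets $x$ by the state of $A$ after reading $x$. In each group, choose as *representative* a set $x$ minimizing $\Pr_Y[A\text{ errs on }(x,Y)]$. Let $Z$ be the representative of the group of $X$.

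By this choice, $A$ errs on $(Z,Y)$ with probability at most $\delta$ as well. But $A(Z,Y)=A(X,Y)$. Hence, with probability at least $1-2\delta$,

$$\big|\,|X\cup Y|-|Z\cup Y|\,\big|\le2\epsilon n. \tag{1}$$

### 3.2 Comparing the Two Unions

**Claim 3** *The event (1) has probability at most $2^{s-n/8}+8\epsilon\sqrt n+2/\sqrt n$.*

**Proof** For a fixed set $z$, the distance $\Delta(X,z)$ is distributed as $B_n$. There are at most $2^s$ representatives, so Lemma 2(a) and a union bound give

$$\Pr[\Delta(X,Z)\le n/4]\le2^{s-n/8}. \tag{2}$$

Now condition on $X=x$ and $Z=z$, where $d=\Delta(x,z)>n/4$. The set $Y$ is still uniform. Consider what each element contributes to $|x\cup Y|-|z\cup Y|$. An element of $x\setminus z$ contributes $0$ or $1$, and an element of $z\setminus x$ contributes $0$ or $-1$, according to whether or not it lies in $Y$. All other elements contribute $0$.

The difference is therefore distributed as $B_d-|z\setminus x|$. At most $4\epsilon n+1$ of its values satisfy (1). By Lemma 2(b), their total probability is at most

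$$\frac{4\epsilon n+1}{\sqrt{n/4}}=8\epsilon\sqrt n+\frac2{\sqrt n}.$$

Adding the bound (2) proves the claim. ■

### 3.3 Choosing $n$

**Theorem 4** *For every constant $\delta<1/2$, and all $m\ge 1$ and $0<\epsilon<1$, a one-pass algorithm that $(\epsilon,\delta)$-approximates $F_0$ over $[m]$ uses $\Omega(\min(m,1/\epsilon^2))$ space.*

**Proof** Put $p=1-2\delta$. Section 3.1 and Claim 3 show that, for $1\le n\le m$,

$$p\le2^{s-n/8}+8\epsilon\sqrt n+\frac2{\sqrt n}. \tag{3}$$

Take $n=\min\big(m,\lfloor(p/(32\epsilon))^2\rfloor\big)$. If $n<64/p^2$, then $\min(m,1/\epsilon^2)$ is bounded by a constant and $s\ge1$ suffices. Otherwise the last two terms of (3) are each at most $p/4$. Thus $2^{s-n/8}\ge p/2$, and

$$s\ge\frac n8-\log_2\frac2p\ge\frac n{16}=\Omega\big(\min(m,1/\epsilon^2)\big).\qquad■$$

If $\epsilon=\Omega(m^{-1/2})$, then $1/\epsilon^2=O(m)$ and the bound is $\Omega(1/\epsilon^2)$. In particular this holds for $\epsilon=\Omega(m^{-1/(9+k)})$ and every $k>0$, which is the theorem of [7].

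### 3.4 Larger Error Probability

The argument of [7] is given for $\delta<1/4$, and taking medians extends it to $\delta<1/2$, so Theorem 4 already covers it. The remaining values of $\delta$ follow from the standard device of taking a conditionally independent copy.

**Theorem 5** *The conclusion of Theorem 4 holds for every constant $\delta<1$.*

**Proof** Instead of using a representative, draw $Z$ afresh and uniformly from the group $G$ of $X$. Given $G$ and $Y$, the sets $X$ and $Z$ are independent and uniform in $G$. Let $q=q(G,Y)$ be the conditional probability that $A$ does not err on $(X,Y)$. Then $A$ errs on neither $(X,Y)$ nor $(Z,Y)$ with probability $\mathbf E[q^2]\ge(\mathbf E[q])^2\ge(1-\delta)^2$, and in that case (1) holds.

By Lemma 2(a), at most $2^{7n/8}$ sets lie within distance $n/4$ of any given set. Hence

$$\Pr[\Delta(X,Z)\le n/4]\le\sum_G\frac{|G|}{2^n}\cdot\frac{2^{7n/8}}{|G|}\le2^{s-n/8},$$

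which is (2). Since $Y$ is independent of $(X,Z)$, the rest of the proof of Claim 3 is unchanged. So (3) holds with $p=(1-\delta)^2$, and we choose $n$ as before. ■

## 4 Conclusions

For constant $\delta<1$, the one-pass lower bound $\Omega(\min(m,1/\epsilon^2))$ follows from the single inequality (3). A bitmap solves the problem with $m$ bits and the algorithm of [9] uses $O(1/\epsilon^2+\log m)$, so the bound is tight up to a constant factor and an additive $O(\log m)$.

The proof depends on the output being a number and on the stream being read once. It does not address the Gap-Hamming decision problem or algorithms with several passes; for those, see [5].
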